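# Exact Gradients Are Worth Only Noisy Values in Constrained Trilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trilevel problems with a constraint at each level were recently proposed as a model of distributed robust coreset selection, together with a first-order method of rate $\mathcal O(\epsilon^{-3/2})$. That rate concerns a penalty function. We study the trilevel objective itself when both lower problems are strongly convex, and we relate exact first-order information to noisy function values in both directions. Polylogarithmically many exact gradient and projection calls yield a noisy value of the objective. Conversely, every sufficiently small Lipschitz perturbation of $\frac12\|x\|^2$ is the objective of an instance whose exact calls can each be simulated from polylogarithmically many noisy values on average. This holds even when the three level objectives are known quadratics and only one constraint set is unknown. As a consequence, for smooth strongly convex objectives in $d$ upper-level variables, the oracle complexity is $\tilde\Theta(d^2/\epsilon^2)$ for $\epsilon\le cd^{-5}$. We also prove that constant accuracy requires $\tilde\Omega(d)$ calls, so no dimension-free rate exists. The lower bounds cover all randomized algorithms.

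## I. Introduction

Choosing data for adversarial training involves three nested decisions: data weights, model parameters and perturbations. Each is confined to its own feasible set. Jiao et al. [1] therefore posed the task as trilevel optimization with level-wise constraints, and asked whether such problems admit efficient first-order algorithms with non-asymptotic guarantees. Their method F²CTO drives a squared stationarity gap below $\epsilon$ in $\mathcal O(\epsilon^{-3/2})$ iterations.

The gap in [1] belongs to a penalty function with fixed weights, which is assumed to be smooth. The quantity one wants to minimize is the *hyperobjective*: the first-level loss after both lower levels have responded optimally. This leads to our first question: *How many gradients and projections are needed to find a stationary point of the hyperobjective?*

A constraint at the third level can make the second-level problem nonsmooth, and the first level must then differentiate through the solution of that problem. Gradients are normally useful because they avoid a cost proportional to the dimension. Our second question is therefore: *Do exact gradients keep this advantage through three constrained levels?*

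We show that in the worst case they do not. Our contributions are as follows.

**1.** We give reductions in both directions between exact trilevel calls and noisy values of the hyperobjective (Theorems 1 and 2). Both lose only logarithmic factors.

**2.** For smooth strongly convex hyperobjectives we obtain the tight complexity $\tilde\Theta(d^2/\epsilon^2)$ for $\epsilon\le cd^{-5}$ (Theorem 3). Random finite differences in the upper-level variable are optimal. The exponent $3/2$ is unattainable for the hyperobjective, even when $d=1$.

**3.** We prove that $\tilde\Omega(d)$ calls are needed at constant accuracy, even if the hyperobjective is a quadratic with identity Hessian (Theorem 4). With two constrained levels, a logarithmic dependence on the dimension suffices.

## II. Related Work

### A. Bilevel and Trilevel Optimization

The trilevel guarantees of [1]–[4] concern penalized, relaxed or unrolled problems. Giovannelli et al. [5] reach stationary points of the true hyperobjective, using third derivatives and unconstrained lower levels. We keep their two strong convexity assumptions and add constraints. Wang and Ma [6] obtain dimension-free first-order rates for chains of smooth responses. Constrained bilevel problems are treated in [7], [8], and minimax lower levels in [9].

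Recent lower bounds address other sources of difficulty: conditioning [10], gradient noise [11], and degenerating constraint qualifications for deterministic zero-respecting methods [12]. The hardness results of [13] concern global solutions of multilevel linear programs. Our instances have exact oracles and absolute constants, and all three reduced problems are strongly convex. We know of no earlier bound for this setting that grows polynomially with the dimension. Table I summarizes the results.

**Table I.** Calls needed for an $\epsilon$-stationary point of a smooth strongly convex hyperobjective.

| Constrained levels | Upper bound | Lower bound |
|---|---|---|
| One | $\mathcal O(\log(1/\epsilon))$, classical | |
| Two | $\tilde{\mathcal O}(1/\epsilon)$, Lemma 1 | |
| Three, $\epsilon\le cd^{-5}$ | $\tilde{\mathcal O}(d^2/\epsilon^2)$, Theorem 3 | $\tilde\Omega(d^2/\epsilon^2)$, Theorem 3 |
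| Three, small constant $\epsilon$ | $\tilde{\mathcal O}(d^2)$, Theorem 3 | $\tilde\Omega(d)$, Theorem 4 |

### B. Sources of the Techniques

The rate $d^2/\epsilon^2$ for noisy derivative-free optimization is due to Shamir [14], and our final testing argument follows his. Our upper bounds combine known tools: the value-function penalty [7], ball smoothing [15], and multilevel Monte Carlo [16], [17].

The main new result is the simulation in Theorem 2. It builds on Nemirovski's maximum of hidden linear functions [18], dead zones around random directions [19], local smoothing [20], [21], Whitney-type patching across scales, shifted grids [22], and exponential shifts [23]. Hamaguchi et al. [24] hid a single-level hard instance in a constraint set under a known quadratic objective. We use the same idea at the third level. Hiding a direction below an error threshold, as in Theorem 4, is familiar from optimization with erroneous values [25].

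## III. Constrained Trilevel Optimization with Exact Oracles

### A. Problem Setup

Let $X\subset\mathbb R^d$, $Y\subset\mathbb R^m$ and $Z$ be compact convex sets. The problem is
$$
\begin{aligned}
&\min_{x\in X}\ F(x):=f_1\big(x,y^*(x),z^*(x,y^*(x))\big),\\
&y^*(x)=\arg\min_{y\in Y}\ g(x,y),\qquad g(x,y):=f_2(x,y,z^*(x,y)),\\
&z^*(x,y)=\arg\min_{z\in Z}\ f_3(x,y,z).
\end{aligned}\tag{1}
$$
Write $X^+$ and $Y^+$ for the closed unit neighborhoods of $X$ and $Y$, and let $\mathcal D=X^+\times Y^+\times Z$.

One *call* returns the exact values and gradients of $f_1,f_2,f_3$ at a point of $\mathcal D$. It also returns the exact projections $\mathcal P_X,\mathcal P_Y,\mathcal P_Z$ of one arbitrary point each. Algorithms may be randomized and adaptive, and computation between calls is free. If the $f_i$ are averages over workers, a round in which the master broadcasts one point and collects the averaged values and gradients is one call.

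### B. Evaluating the Hyperobjective

Algorithm 1 turns exact calls into a noisy value of $F$. The constant $L$ comes from Assumption 1 below.

> **Algorithm 1.**
>
> *Solve$(x,T)$.* Put $\sigma=1/(2L^2mT^2)$ and $\nu=1/(2T)$, and start at any $y\in Y$. For $t=1,\dots,T$:
>
> 1. Draw $y'$ uniformly from the ball of radius $\nu$ about $y$.
> 2. By projected gradient descent, find $\hat z_0$ and $\hat z_\sigma$ within $\sigma/T$ of the minimizers over $Z$ of $f_3(x,y',\cdot)$ and $(f_3+\sigma f_2)(x,y',\cdot)$.
> 3. Set $q=\nabla_yf_2(x,y',\hat z_\sigma)+[\nabla_yf_3(x,y',\hat z_\sigma)-\nabla_yf_3(x,y',\hat z_0)]/\sigma$.
> 4. Replace $y$ by $\mathcal P_Y(y-2Lq/(t+1))$.
>
> Return $y$ and $\hat F_T=f_1(x,y,\hat z)$, with $\hat z$ within $1/T$ of $z^*(x,y)$.
>
> *Value$(x,J)$.* Draw independent $I_j\sim\mathrm{Bernoulli}(2^{-j})$ and return
> $$\hat F=\hat F_1+\sum_{j=1}^J2^jI_j(\hat F_{2^j}-\hat F_{2^{j-1}}).$$
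> Each occurrence of $\hat F_T$ is a fresh run of Solve. Terms with $I_j=0$ are not computed.

### C. Hiding the Hyperobjective

For the converse, we split the unknown part of $F$ into corrections $D_k$ of geometrically decreasing size $a_k$.

**① The first level** adds up the corrections.

**② The second level** has one block for each $k$, whose solution encodes $D_k(x)$. A nonsmooth convex term, the *lock*, conceals this value until about $a_k^{-2}$ queries have been made near $x$. This is also the cost of estimating a number to accuracy $a_k$ from noisy samples.

**③ The third level** produces the nonsmooth terms through its constraint set.

***Challenges.*** The cost of a lock must be paid again in each small region of $\mathbb R^d$, while all Lipschitz constants stay bounded. Opening a lock must expose only a few noisy samples, although every fine cover of $\mathbb R^d$ has points where $d+1$ cells meet. Finally, no projection may bypass the locks, even the projection of a distant point.

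## IV. Theoretical Analyses

**Definition 1. ($\epsilon$-stationary point)** For differentiable $F$, let $\mathcal G(x)=x-\mathcal P_X(x-\nabla F(x))$. A point $x\in X$ is $\epsilon$-stationary if $\|\mathcal G(x)\|^2\le\epsilon$. The square follows the convention of [1]. An algorithm *finds* such a point if it outputs one with probability at least $2/3$ on every instance of the class.

**Assumption 1. (Smoothness and strong convexity)** For some $L\ge1$:

- The sets $X,Y,Z$ lie in balls of radius $L$.
- On $\mathcal D$, each $\nabla f_i$ is $L$-Lipschitz and has norm at most $L$.
- On $\mathcal D$, $f_3$ is $1/L$-strongly convex in $z$.
- For $x\in X^+$, $g(x,\cdot)$ is $1/L$-strongly convex on $Y^+$.

Constants in upper bounds depend only on $L$, and a tilde hides powers of $\log(dm/\epsilon)$. In lower bounds, $c$, $C$ and $L_0$ are positive absolute constants.

**Definition 2. (Quadratic frame)** A *quadratic frame* consists of quadratic polynomials $f_1,f_2,f_3$ and unit balls $X,Y$ centered at the origin, all known to the algorithm. A set $Z$ *completes* the frame if the resulting instance satisfies Assumption 1 with $L=L_0$.

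**Definition 3. (Admissible corrections and crowded probes)** Fix numbers $0<a_k\le k^{-6}/8$ for $k=1,\dots,K$, and put
$$T_k=\Big\lfloor\frac1{3000\,k^8a_k^2}\Big\rfloor,\qquad r_k=256\,d\,k^6a_k^2,\qquad a_*=\min_ka_k.$$
Functions $D_k:\mathbb R^d\to[-a_k,a_k]$ are *admissible* if each $D_k$ is $(k^{-6}/a_k)$-Lipschitz. Consider a sequence of points of $\mathbb R^d$, called *probes*. A probe is *$k$-crowded* if at least $T_k$ of the probes so far, itself included, lie within $\ell_\infty$-distance $r_k$ of it.

**Lemma 1. (Two-Level Solve)** Under Assumption 1, for $x\in X^+$, Solve$(x,T)$ uses $\mathcal O(T\log(2mT))$ calls. Both $\mathbb E\|y-y^*(x)\|^2$ and $\mathbb E(\hat F_T-F(x))^2$ are $\mathcal O(1/T)$.

For fixed $x$, the lower two levels form a general constrained bilevel problem. This gives the second row of Table I.

**Lemma 2. (Locked Responses)** Given $d$, $Q$ and $a_1,\dots,a_K$, there are a quadratic frame of dimension $\mathrm{poly}(d,Q,1/a_*)$ and a simulator with the following properties. For all admissible $D_1,\dots,D_K$, there is a random completion $Z$ with
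$$F(x)=\tfrac12\|x\|^2+\sum_kD_k(x)\quad\text{on }X^+.$$
The simulator makes $\mathcal O(\log(d/a_*))$ probes per call, each of norm at most $3$. Its only access to $D_k$ is that, at a $k$-crowded probe $x$, it receives $D_k$ on the Euclidean ball of radius $k^6a_k^2$ about $x$. It can be coupled with $Z$ so that its answers to any $Q$ adaptive calls are all exact with probability at least $199/200$.

**Theorem 1. (Noisy Values from Exact Calls)** Under Assumption 1, for $x\in X^+$ and $J\ge1$, Value$(x,J)$ estimates $F(x)$ with bias $\mathcal O(2^{-J/2})$ and variance $\mathcal O(J)$. It uses $\mathcal O(J(J+\log m))$ calls in expectation.

**Theorem 2. (Exact Calls from Noisy Values)** Let $\eta\in(0,1/2)$ and $\ell=\log(2dQ/\eta)$, and suppose $\eta\le c/(d^4\ell)$. There are a quadratic frame of dimension $\mathrm{poly}(d,Q,1/\eta)$ and a simulator, both depending only on $(d,Q,\eta)$, with the following property. For every $1$-Lipschitz $H:\mathbb R^d\to[-\eta,\eta]$, there is a random completion $Z$ such that:

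(a) $F(x)=\frac12\|x\|^2+H(x)$ on $X^+$.

(b) The simulator accesses $H$ only through independent samples $H(x)+\mathcal N(0,1)$. It answers $Q$ adaptive calls using at most $CQ\ell^{11}$ samples in expectation.

(c) For every algorithm, the simulated and true transcripts are within total variation distance $1/100$.

**Theorem 3. (Oracle Complexity)** Let $\epsilon\le1/2$, let Assumption 1 hold, and let $\nabla F$ be $L$-Lipschitz on $X^+$.

(a) An $\epsilon$-stationary point can be found with $\tilde{\mathcal O}(d^2/\epsilon^3)$ calls.

(b) If $F$ is also $1/L$-strongly convex, then $\tilde{\mathcal O}(d^2/\epsilon^2)$ calls suffice.

(c) If $L\ge L_0$ and $\epsilon\le cd^{-5}$, every algorithm for the class in (b) needs
$$\Omega\Big(\frac{d^2}{\epsilon^2\log^{11}(d/\epsilon)}\Big)$$
calls. This already holds for completions of a quadratic frame of dimension $\mathrm{poly}(d/\epsilon)$.

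**Theorem 4. (No Dimension-Free Rate)** There are absolute constants $\epsilon_0,c_1>0$ such that, for large $d$, finding an $\epsilon_0$-stationary point needs $\Omega(d/\log^{10}d)$ calls. This already holds for completions of a quadratic frame of dimension $\mathrm{poly}(d)$ whose hyperobjective is $\frac12\|x\|^2-c_1\langle u,x\rangle$ for a unit vector $u$.

*Remark.* Theorems 2, 3(c) and 4 also hold when all the constraint sets are known, with $X,Y$ balls and $Z$ an interval. In that version $f_3$ is an unknown function with Lipschitz gradient. The end of Sec. VI-B explains the change.

## V. Conclusion

For three constrained levels, exact gradients and projections can be as uninformative as noisy values of the hyperobjective. This determines the high-accuracy complexity of the strongly convex case up to logarithms, and it excludes dimension-free rates. The results do not contradict the theorem of [1], which concerns a different function. Our hard instances are also not coreset instances. They show that a dimension-free guarantee for robust coreset selection must use structure beyond Assumption 1, such as the opposite objectives of the learner and the adversary.

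Two gaps remain. At constant accuracy, the complexity lies between $\tilde\Omega(d)$ and $\tilde{\mathcal O}(d^2)$. For nonconvex hyperobjectives and small $\epsilon$, it lies between $\tilde\Omega(d^2/\epsilon^2)$ and $\tilde{\mathcal O}(d^2/\epsilon^3)$.

## VI. Appendix: Proofs

Hessian bounds for functions with Lipschitz gradient are meant almost everywhere. We write $\mathrm{clip}_t$ for the projection onto $[-t,t]$.

### A. Proofs of Lemma 1 and Theorem 1

We use two standard facts. First, let $\varphi$ be continuous on a region of $\mathbb R^m$, and let $\varphi^\nu$ be its average over balls of radius $\nu$. By the divergence theorem [15],
$$\nabla\varphi^\nu(y)=\frac m\nu\,\mathbb E[\varphi(y+\nu u)\,u],\qquad u\text{ uniform on the unit sphere}.\tag{2}$$

Second, run projected stochastic gradient descent on a $\mu$-strongly convex function with steps $\gamma_t=2/(\mu(t+1))$. Suppose each direction has conditional bias at most $\iota$ and second moment at most $S$. The mean squared distance $e_t$ to the minimizer satisfies
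$$e_{t+1}\le(1-\mu\gamma_t)e_t+\gamma_t\iota^2/\mu+\gamma_t^2S.$$
By induction,
$$e_{T+1}\le\frac{\iota^2}{\mu^2}+\frac{4S}{\mu^2(T+1)}.\tag{3}$$

Fix $x$ and omit it from the notation. Strong convexity makes $z^*$ an $L^2$-Lipschitz map, so $g$ is $\mathcal O(1)$-Lipschitz. The function $f_3+\sigma f_2$ is $1/(2L)$-strongly convex in $z$. Hence step 2 of Solve takes $\mathcal O(\log(2mT))$ calls. Let $z_\sigma$ be its minimizer over $Z$. Adding the optimality inequalities for $z_\sigma$ and $z^*$ gives $\|z_\sigma-z^*\|\le\sigma L^2$. Define
$$g_\sigma(y)=\sigma^{-1}\big[\min_Z(f_3+\sigma f_2)-\min_Zf_3\big].$$
Then $f_2(y,z_\sigma)\le g_\sigma(y)\le g(y)$, so $|g_\sigma-g|\le\sigma L^3$.

By Danskin's theorem, $\nabla g_\sigma(y')$ is the vector $q$ computed with exact minimizers, and its norm is at most $L+L^3$. The inexact minimizers change $q$ by $\mathcal O(1/T)$. By (2),
$$\|\nabla g_\sigma^\nu-\nabla g^\nu\|\le m\sigma L^3/\nu=\mathcal O(1/T).$$
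Thus $q$ is a bounded estimate of $\nabla g^\nu(y)$ with bias $\mathcal O(1/T)$.

The function $g^\nu$ is $1/L$-strongly convex on $Y$ and within $\mathcal O(\nu)$ of $g$. Its minimizer is therefore at squared distance $\mathcal O(\nu)$ from $y^*$. Now (3) gives the first bound of Lemma 1. The second follows because $f_1$ and $z^*$ are Lipschitz.

For Theorem 1, the expectation of $\hat F$ telescopes to $\mathbb E\hat F_{2^J}$, which gives the bias. The $j$-th summand has second moment $2^j\cdot\mathcal O(2^{-j})$ and expected cost $\mathcal O(j+\log m)$. The summands are independent, so their variances add. ∎

### B. Proof of Lemma 2

**Step 0: Two tools.**

*Shifted grids.* Let $n=2d$. For a side length $r$, the cubes of *color* $j\in\{1,\dots,n\}$ are the half-open cells of the grid $r(\mathbb Z^d+\frac jn\mathbf 1)$. Let $\Delta_c(x)$ be the $\ell_\infty$-distance from $x$ to the complement of the cube $c$. Each coordinate of $x$ is at distance less than $r/(2n)$ from a wall of at most one color. Hence
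$$x\text{ lies in exactly }n\text{ cubes, and at least }d\text{ of them have }\Delta_c(x)\ge r/(4d).\tag{4}$$

*Local smoothing* [20]. For a $\lambda$-Lipschitz function $\varphi$ on a Euclidean space, put
$$\mathsf S_t\varphi(w)=\max_{w'}\min_{w''}\Big\{\varphi(w'')+\frac{\|w''-w'\|^2}{4t}-\frac{\|w'-w\|^2}{2t}\Big\}.$$
This function is $\lambda$-Lipschitz and within $\lambda^2t$ of $\varphi$. Adding $\|w\|^2/(2t)$ makes it convex, and subtracting that term makes it concave. So its gradient is $1/t$-Lipschitz.

The optimizers satisfy $\|w''-w'\|\le2\lambda t$ and $\|w'-w\|\le\lambda t$. Consequently, two $\lambda$-Lipschitz functions that agree within distance $3\lambda t$ of $w$ have the same smoothed value at $w$.

**Step 1: The second-level problem.** Fix $k$ and drop it from $a_k,D_k,T_k,r_k$. Put
$$\omega=k^{-2},\quad b=\frac{a^2}{\omega^2},\quad\beta=\frac{32b}{\omega\sqrt n},\quad\gamma=\frac\beta{4(T+1)},\quad\xi=\frac\gamma{20}.$$
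Then $T\le\omega^2/(3000b)$, $r=256db/\omega$ and $b\le\omega^4/64$.

Keep the finitely many cubes of side $r$ that meet the ball $\|x\|\le3$, and define
$$\beta_c(x)=\beta\big(2\min\{4d\Delta_c(x)/r,\,1\}-1\big).$$
This function is $n^{-1/2}$-Lipschitz. It equals $-\beta$ outside $c$, and it equals $\beta$ when $\Delta_c(x)\ge r/(4d)$.

Give each cube $T$ unit vectors $e_{c,1},\dots,e_{c,T}\in\mathbb R^{m_0}$, called *directions*. Call the directions *nearly orthogonal* if distinct ones have inner product at most $1/(4T)$ in absolute value. They are chosen in Step 5.

Block $k$ has variables $s\in\mathbb R$ and $v=(v_1,\dots,v_n)\in(\mathbb R^{m_0})^n$. Its lock is
$$\Lambda=\frac\omega{\sqrt n}\sum_{j=1}^n\Lambda_j,\qquad\Lambda_j=\max\Big\{0,\ \max_{c\text{ of color }j,\ i\le T}\big[\beta_c(x)-i\gamma-\langle e_{c,i},v_j\rangle\big]\Big\}.\tag{5}$$
If $T=0$, then $\Lambda=0$. Each $\Lambda_j$ is $2$-Lipschitz in the variables $(x/\sqrt n,v_j)$. By the Cauchy–Schwarz inequality, $\Lambda$ is $2\omega$-Lipschitz in $(x,v)$. It is also convex in $v$.

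Let $\mathrm{sat}$ be the odd function whose derivative is $1$ on $[0,\sqrt b]$, falls linearly to $0$ at $3\sqrt b$, and vanishes afterwards. Then $|\mathrm{sat}|\le2\sqrt b$ and $|\mathrm{sat}''|\le1/(2\sqrt b)$. Define
$$M(x,s)=3b-\frac{D(x)}\omega\,\mathrm{sat}(s),\qquad G_k=\Lambda+\max\{\Lambda,M\}.\tag{6}$$
Since $|D|/\omega\le\sqrt b$, we have $b\le M\le5b$, and $M+s^2/4$ is convex in $s$. Admissibility makes $M$ $2\omega$-Lipschitz in $x$ and $\omega$-Lipschitz in $s$. Hence $G_k$ is $5\omega$-Lipschitz, and $G_k+s^2/4$ is convex in $(s,v)$.

Suppose the directions are nearly orthogonal and $x\in X^+$. Let $c_j$ be the cube of color $j$ containing $x$, and take $v_j=2\beta\sum_ie_{c_j,i}$. This vector has inner product at least $\beta$ with each direction of $c_j$, and at least $-\beta/2$ with every other direction. So $\Lambda(x,v)=0$. Moreover,
$$\tfrac12\|v\|^2\le\tfrac52n\beta^2T=2560\,b^2T/\omega^2\le b.$$
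The minimizer $v^*$ of $\frac12\|v\|^2+\Lambda$ therefore satisfies $\|v^*\|^2\le2b$ and $\Lambda(x,v^*)\le b\le M$. Now
$$\tfrac12s^2+\tfrac12\|v\|^2+G_k\ \ge\ \big[\tfrac12\|v\|^2+\Lambda\big]+\big[\tfrac12s^2+M\big],$$
with equality at $v=v^*$. The last bracket is strongly convex and stationary at $s^*=D(x)/\omega$. Thus $(s^*,v^*)$ minimizes the left side.

Let $y$ collect the variables of all blocks. Put $w=(x,y)$ and $G=\sum_kG_k$. Then $\frac12\|y\|^2+G$ is $\frac12$-strongly convex in $y$. Its minimizer has squared norm at most $3\sum_kb_k<1$, and it satisfies
$$\sum_k\omega_ks_k^*=\sum_kD_k(x).\tag{7}$$

Apart from the final application of (7), Steps 2–4 use only admissibility and $\|e_{c,i}\|\le1$. Their estimates remain valid if some directions are replaced by zero.

**Step 2: Smooth approximations at every scale.** Fix a block and $\rho>0$, and put $t=\rho/\sqrt n$. Obtain $\Lambda_{j,t}$ from $\Lambda_j$ by replacing each inner product $p=\langle e_{c,i},v_j\rangle$ with $p-\mathrm{clip}_{8t}(p)$. Define
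$$\Lambda^\rho=\frac\omega{\sqrt n}\sum_j\mathsf S_t\Lambda_{j,t},\qquad M^\rho=\omega\,\mathsf S_\rho(M/\omega),$$
where the $j$-th smoothing acts in the variables $(x/\sqrt n,v_j)$. Step 0, with $\lambda=2$ and $\lambda=3$ respectively, gives
$$|\Lambda^\rho-\Lambda|\le12\omega\rho,\qquad|M^\rho-M|\le9\omega\rho.\tag{8}$$
Both functions are $3\omega$-Lipschitz and have $\omega/\rho$-Lipschitz gradients. For $\Lambda^\rho$, the latter holds because its Hessian form in a direction $(\dot x,\dot v)$ is bounded in absolute value by
$$\frac\omega{t\sqrt n}\sum_j\Big(\frac{\|\dot x\|^2}n+\|\dot v_j\|^2\Big)=\frac\omega\rho\|(\dot x,\dot v)\|^2.$$

Let $\mathrm{mx}_\tau(p,q)$ equal $\max\{p,q\}$ if $|p-q|\ge\tau$, and $q+(p-q+\tau)^2/(4\tau)$ otherwise. It is within $\tau/4$ of the maximum. Its partial derivatives are nonnegative, sum to one, and are $\mathcal O(1/\tau)$-Lipschitz. Set
$$G_k^\rho=\begin{cases}\Lambda^\rho+\mathrm{mx}_{\omega\rho}(\Lambda^\rho,M^\rho),&\omega\rho\le b/20,\\2\Lambda^\rho,&\omega\rho>b/20.\end{cases}\tag{9}$$
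In the second case, dropping $M$ costs at most $5b<100\omega\rho$.

Let $G^\rho=\sum_kG_k^\rho$. Since $\sum_k\omega_k\le2$, there is an absolute constant $C_0$ with
$$|G^\rho-G|\le C_0\rho,\qquad\|\nabla G^\rho\|\le C_0,\qquad\|\nabla^2G^\rho\|\le C_0/\rho.\tag{10}$$

**Step 3: A smooth problem whose solution is $G$.** Let $W$ be the ball $\|w\|\le3$. We have $0\le G_k(x,0)\le64b_k$, and $G$ is $10$-Lipschitz. So $|G|\le R$ on $W$ for an absolute constant $R$. Put $U=W\times[-R,R]$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Let $A\ge4C_0$ be an absolute constant chosen below. With $\rho_l=2^{-l}$ and $\zeta_l=\zeta-G^{\rho_l}(w)$, define on $U$
$$h(w,\zeta)=\frac{\zeta_0^2}2+\sum_{l\ge1}\chi\Big(\frac{\zeta_l}{A\rho_l}\Big)\frac{\zeta_l^2-\zeta_{l-1}^2}2.\tag{11}$$
We claim that $\nabla h$ is bounded and Lipschitz with absolute constants. We also claim that $h(w,\cdot)$ is $\frac12$-strongly convex, with minimum value $0$ at $\zeta=G(w)$.

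First take a point with $\delta:=|\zeta-G(w)|>0$. By (10), near this point the cutoff is identically $1$ when $\rho_l>\delta/(A-C_0)$. It is identically $0$ when $\rho_l<\delta/(2A+C_0)$. Let $l_0$ be the largest $l\ge1$ of the first kind, or $0$ if there is none. The two thresholds differ by a factor of at most $3$. So, locally, $h$ equals $\zeta_{l_0}^2/2$ plus the two terms with $l=l_0+1$ and $l=l_0+2$.

Write $\rho=\rho_{l_0}$. In these two terms, $\zeta_l^2-\zeta_{l-1}^2$ is the product of two factors:

- $G^{\rho_{l-1}}-G^{\rho_l}$, which is $\mathcal O(\rho)$ and does not depend on $\zeta$;
- $\zeta_l+\zeta_{l-1}$, which is affine in $\zeta$ and is $\mathcal O(A\rho)$ on the support of the cutoff.

The second $\zeta$-derivatives of the two terms are therefore $\mathcal O(1/A)$. Fix $A$ so large that $\partial_\zeta^2h\ge\frac12$.

Both factors have gradient $\mathcal O(1)$ and Hessian $\mathcal O(1/\rho)$. The cutoff has gradient $\mathcal O(1/\rho)$ and Hessian $\mathcal O(1/\rho^2)$. Also $\rho=\mathcal O(\delta)$ and $|\zeta_{l_0}|=\mathcal O(\rho)$, where for $l_0=0$ we use that $U$ is bounded. The product rule gives
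$$|h|=\mathcal O(\delta^2),\qquad\|\nabla h\|=\mathcal O(\delta),\qquad\|\nabla^2h\|=\mathcal O(1).$$

On the graph $\zeta=G(w)$, all cutoffs equal $1$, and (11) telescopes to $0$. The first two bounds show that $h$ is continuously differentiable, with zero gradient on the graph. For a segment that avoids the graph, the Hessian bound gives the Lipschitz estimate for $\nabla h$. For a segment that meets the graph, apply $\|\nabla h\|=\mathcal O(\delta)$ at its two ends and use that $G$ is Lipschitz. This proves both claims.

**Step 4: Moving $h$ into a constraint.** Write points of $U$ as $p=(w',\zeta)$. By Step 3, for a large absolute constant $B$, the function $h(p)+B\|w'\|^2$ has Hessian at least $I/4$. For a small absolute constant $\theta>0$, put
$$\varphi(p)=h(p)+B\|w'\|^2-\theta\|p\|^2,\qquad\Phi=\psi\circ\varphi,$$
where $\psi$ is the inverse of $t\mapsto t+\theta t^2$ on $t\ge-1/(2\theta)$.

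For small $\theta$, we have $\psi'\in[\frac12,2]$ and $|\psi''|\le16\theta$ on the bounded range of $\varphi$. Hence
$$\nabla^2\Phi=\psi'\,\nabla^2\varphi+\psi''\,\nabla\varphi\nabla\varphi^{\top}\succeq I/10.$$
Let the absolute constant $C_1$ bound $|\Phi|$, $\|\nabla\Phi\|$ and $\|\nabla^2\Phi\|$ on $U$. With $z=(w',\zeta,t)$, define
$$
\begin{aligned}
&Z=\{(p,t):p\in U,\ \Phi(p)\le t\le C_1\},\\
&f_1=\tfrac12\|x\|^2+\sum_k\omega_ks_k,\qquad f_2=\tfrac12\|y\|^2+\zeta,\qquad f_3=t+\theta\|z\|^2-2B\langle w',w\rangle.
\end{aligned}\tag{12}
$$
The set $Z$ is compact and convex, and $f_3$ is $2\theta$-strongly convex in $z$. On $Z$ we have $t+\theta t^2\ge\varphi(p)$. Therefore
$$f_3\ge h(w',\zeta)+B\|w'-w\|^2-B\|w\|^2,$$
with equality when $t=\Phi(p)$.

For $w\in X^+\times Y^+\subset W$, the third-level solution thus has $w'=w$ and $\zeta=G(w)$. So $g=\frac12\|y\|^2+G$, and Assumption 1 holds with an absolute constant $L_0\ge2$. If the directions are nearly orthogonal, (7) gives the required formula for $F$.

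**Step 5: What a probe reveals.** Draw all directions independently and uniformly from the unit sphere. In this step, a probe is a point $w=(x,y)\in W$. Only its $x$-part matters for crowding.

At each probe, in every block, the simulator reveals the first unrevealed direction of each cube containing $x$, if one is left. It then builds a *surrogate* instance by Steps 1–4, with the following changes:

- Every direction still unrevealed is replaced by $0$.
- If the probe is not $k$-crowded, $D_k$ is replaced by $0$.
- If it is $k$-crowded, $D_k$ is composed with the projection onto the ball where it has been received.

The surrogate corrections are admissible.

Call the run *good* if the directions of each block are nearly orthogonal and, at every probe, each direction not revealed at an earlier probe satisfies
$$|\langle e_{c,i},v_j\rangle|\le\xi.\tag{13}$$
Here $j$ is the color of $c$, and $v_j$ and $\xi$ belong to the block of $c$.

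Such a direction is independent of the probe. For a uniform unit vector $e$, we have $\Pr(|\langle e,v\rangle|>t\|v\|)\le2e^{-m_0t^2/2}$. The logarithm of the number of directions is $\mathcal O(d\log(d/a_*))$, and $\xi_*:=\min_k\xi_k\ge1/\mathrm{poly}(d/a_*)$. Step 6 uses $\mathcal O(Q\log(1/\xi_*))$ probes. By a union bound, some $m_0=\mathrm{poly}(d,Q,1/a_*)$ makes the run good with probability at least $199/200$. If near orthogonality fails, we define the true instance from a fixed nearly orthogonal family instead. The true instance is then always valid.

*Claim. In a good run, the true and surrogate versions of every $G_k^\rho$ agree within distance $\xi_*$ of the probe.*

Fix a block and $\rho$, and put $t=\rho/\sqrt n$. We first show that $\Lambda^\rho$ agrees. By Step 0, it suffices that each $\Lambda_{j,t}$ agrees within distance $\xi+6t$ of the probe, in the variables $(x/\sqrt n,v_j)$. On this ball, every direction covered by (13) has inner product at most $2\xi+6t$ in absolute value.

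If $t\ge\xi$, this is at most $8t$. The modified inner products of these directions then vanish in both instances.

If $t<\xi$, the modified inner products are at most $8\xi$ in absolute value. Suppose $c$ contains $x$ and $e_{c,i}$ has just been revealed. Since $\gamma>16\xi$, term $(c,i)$ of the maximum exceeds every later term of $c$. Suppose instead that $c$ does not contain $x$. Then $\beta_c\le-\beta+7\xi$ on the ball, so its unrevealed terms are at most $-\beta+15\xi<0$. Thus no unrevealed term attains the maximum in either instance, and $\Lambda^\rho$ agrees.

By (9), it remains to treat $M^\rho$ when $\omega\rho\le b/20$. If the probe is $k$-crowded, then $M^\rho$ agrees by Step 0, because
$$\xi+9\rho\le b/\omega=k^6a^2.$$

If the probe is not $k$-crowded, each cube containing $x$ has received fewer than $T$ probes. Its last direction is therefore unrevealed. By (4) and (13), at least $n/2$ colors have $\Lambda_j\ge\beta-T\gamma-\xi\ge\beta/2$ at the probe, in both instances. So $\Lambda\ge\omega\sqrt n\beta/4=8b$ at the probe, and $\Lambda\ge7b$ within distance $\xi$ of it. By (8),
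$$\Lambda^\rho-M^\rho\ge2b-21\omega\rho\ge\omega\rho.$$
Hence $G_k^\rho=2\Lambda^\rho$ there in both instances. This proves the claim.

By (11), the functions $h$ and $\Phi$ also agree at all $(w',\zeta)\in U$ with $\|w'-w\|\le\xi_*$.

**Step 6: Exact projections.** Only $\mathcal P_Z$ needs to be simulated. The projection of $(p_0,t_0)$ onto $Z$ is $(p^*,\min\{C_1,\max\{t_0,\Phi(p^*)\}\})$, where $p^*$ minimizes over $U$ the function
$$\mathcal J(p)=\tfrac12\|p-p_0\|^2+\tfrac12(\Phi(p)-t_0)_+^2.$$
The eigenvalues of $\nabla^2\mathcal J$ lie between
$$1+\frac{(-t_0-C_1)_+}{10}\qquad\text{and}\qquad1+2C_1^2+C_1(-t_0)_+.$$
The ratio of these bounds is at most an absolute constant, uniformly in $(p_0,t_0)$. Projected gradient descent on the known bounded set $U$ therefore comes within $\xi_*/2$ of $p^*$ in $\mathcal O(\log(1/\xi_*))$ steps.

The simulator runs this descent, probing at the $w'$-part of each iterate and using the surrogate's gradient. It probes once more at the last iterate, and it returns the exact projection onto the resulting surrogate set.

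In a good run, the claim shows that all the gradients are correct. The final surrogate version of $\mathcal J$ is strongly convex and agrees with the true one near $p^*$. So it also has minimizer $p^*$, with the same value of $\Phi(p^*)$. The answer is exact. ∎

For the remark after Theorem 4, keep $f_1$ and $f_2$, and take $z=\zeta$, $Z=[-R,R]$ and $f_3=h(w,\zeta)$. Step 3 gives Assumption 1 and the same $F$. By Step 5, one probe answers one call.

### C. Proof of Theorem 2

Put $\alpha_k=2^{-k}\eta$, $a_k=3\alpha_k$ and $K=\lceil C_2\ell\rceil$. The simulator of Lemma 2 makes at most $P=\mathcal O(Q(K+\ell))$ probes. Since $T_K=\Omega(4^K/K^8)$, a large absolute constant $C_2$ gives $T_K>P$. No probe is then $K$-crowded.

**The corrections.** For $1\le k<K$, take the shifted grids of side $\alpha_k/\sqrt d$ on all of $\mathbb R^d$. These are separate from the grids of the locks. With a large absolute constant $C_3$, put
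$$\mu_k=\frac{\alpha_k}{4d^{3/2}},\qquad\lambda_k=\frac{C_3\ell}{\mu_k},\qquad\kappa_k=\frac1{3n\lambda_k}=\Theta\Big(\frac{\alpha_k}{d^{5/2}\ell}\Big).$$
Give each cube $c$ the following independent random variables:

- A *clock* $E_c$. It is the minimum of $\mu_k/2$ and an exponential variable of rate $\lambda_k$.
- A *label* $V_c=H(\text{center of }c)+\mathrm{clip}_{\alpha_k/2}(N_c)$. Here $N_c$ is the mean of $\lceil C_3\ell/\alpha_k^2\rceil$ standard normal variables.

Define the score $S_c(x)=\Delta_c(x)-E_c$, its maximum $S(x)=\max_cS_c(x)$, and
$$q_c(x)=\big(S_c(x)-S(x)+\kappa_k\big)_+,\qquad H_k(x)=\frac{\sum_cq_c(x)V_c}{\sum_cq_c(x)}.\tag{14}$$
By (4), $S(x)\ge\mu_k/2>3\kappa_k$. So every cube whose score is within $3\kappa_k$ of $S(x)$ contains $x$. For such a cube, $|V_c-H(x)|\le\alpha_k$. Hence $|H_k-H|\le\alpha_k$ everywhere.

The denominator in (14) is at least $\kappa_k$, and each $q_c$ is $2$-Lipschitz. For $\|x-x'\|\le\alpha_k$, write
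$$H_k(x')-H_k(x)=\frac{\sum_c\big(q_c(x')-q_c(x)\big)\big(V_c-H_k(x)\big)}{\sum_cq_c(x')}.$$
At most $2n$ terms are nonzero, and each has $|V_c-H_k(x)|\le3\alpha_k$. So $H_k$ has Lipschitz constant at most $12n\alpha_k/\kappa_k=\mathcal O(d^{7/2}\ell)$.

Set $H_0=0$, $H_K=H$ and $D_k=H_k-H_{k-1}$. Then $|D_k|\le a_k$ and $\sum_kD_k=H$. The sequence $k^62^{-k}$ is bounded and $\eta\le c/(d^4\ell)$. For small $c$, it follows that $a_k\le k^{-6}/8$, that the $D_k$ are admissible, and that for $k<K$,
$$3r_k\le\kappa_k,\qquad T_k\ge\frac1{6000\,k^8a_k^2}.\tag{15}$$
Lemma 2 now supplies the completion and proves (a).

**The simulator.** A *scan* of level $k$ at $x$ considers the $n$ cubes containing $x$. It exposes the clocks and labels of those whose score is within $3\kappa_k$ of the largest. Scores are $1$-Lipschitz in $\ell_\infty$. So every cube with $q_c(x')>0$ for some $\|x'-x\|_\infty\le\kappa_k$ is exposed. The scan therefore determines $H_k$ on that $\ell_\infty$-ball.

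Call a $k$-crowded probe a *$k$-anchor* if its $\ell_\infty$-distance from every earlier $k$-anchor exceeds $2r_k$. At each $k$-anchor, scan level $k$ and, if $k>1$, level $k-1$. Each ball requested in Lemma 2 lies within $\ell_\infty$-distance $3r_k$ of a $k$-anchor. By (15) and $\kappa_{k-1}=2\kappa_k$, the scans determine $D_k$ on that ball.

Each $k$-anchor has at least $T_k$ probes within distance $r_k$, and these sets of probes are disjoint. So there are at most $P/T_k$ such anchors.

The simulator draws the clocks itself, without truncation. When a label is first exposed, it averages noisy samples of $H$ at the cube's center, without clipping. It stops if the resulting data are not admissible.

The scans encounter at most $2nKP=e^{\mathcal O(\ell)}$ cubes. A cube's variables are independent of the past when it is first encountered. Truncation or clipping changes them with probability at most $3e^{-C_3\ell/8}$. For large $C_3$, no encountered variable is changed, except with probability $1/200$. Together with Lemma 2, this proves (c).

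**The number of samples.** Condition on everything exposed before a scan, including the revealed directions and the algorithm's random choices. All that is known about an unexposed clock is that it exceeds some threshold. The unexposed clocks are therefore independent shifted exponential variables.

Condition further on which cube has the top score in the new scan, and on that score. This only raises the thresholds of the other cubes. By memorylessness, each of them is newly exposed with probability at most $3\kappa_k\lambda_k=1/n$. A scan thus exposes at most two new labels in expectation.

By (15), the expected number of samples is at most
$$\sum_{k<K}\frac P{T_k}\cdot4\Big\lceil\frac{C_3\ell}{\alpha_k^2}\Big\rceil=\mathcal O\Big(P\ell\sum_{k<K}k^8\Big)=\mathcal O(Q\ell^{11}).$$
This proves (b). ∎

### D. Proof of Theorem 3

**Upper bounds.** Let $\delta$ be a small constant multiple of $\sqrt\epsilon$, and take the least $J$ with $2^{-J/2}\le\delta^2/d$. For a uniform unit vector $u\in\mathbb R^d$, use two runs of Value to form
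$$\frac d{2\delta}\big(\hat F(x+\delta u)-\hat F(x-\delta u)\big)u.\tag{16}$$
By (2), Theorem 1 and the smoothness of $F$, this estimates $\nabla F(x)$ with bias $\mathcal O(\delta)$. Its second moment is $\tilde{\mathcal O}(d^2/\delta^2)$, and its expected cost is $\tilde{\mathcal O}(1)$ calls.

For (b), let $x^*$ minimize $F$ on $X$. By (3), $\tilde{\mathcal O}(d^2/\delta^4)$ steps give $\mathbb E\|x-x^*\|^2=\mathcal O(\delta^2)$. Also $\|\mathcal G(x)\|\le(2+L)\|x-x^*\|$.

For (a), average $\tilde{\mathcal O}(d^2/\delta^4)$ copies of (16). The resulting error $e$ has $\mathbb E\|e\|^2=\mathcal O(\delta^2)$. The step $x^+=\mathcal P_X(x-(\nabla F(x)+e)/L)$ satisfies
$$F(x^+)\le F(x)-\frac L4\|x^+-x\|^2+\frac{\|e\|^2}L,\qquad\|\mathcal G(x)\|\le L\|x^+-x\|+\|e\|.$$
The second inequality uses that $\|x-\mathcal P_X(x-t\nabla F(x))\|/t$ is nonincreasing in $t$. The range of $F$ has length $\mathcal O(1)$. So a random one of the first $\lceil\delta^{-2}\rceil$ iterates has $\mathbb E\|\mathcal G\|^2=\mathcal O(\delta^2)$.

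In both cases, apply Markov's inequality to the gap and to the number of calls.

**Lower bound.** Let $\tau=\sqrt{50\epsilon/d}$. For $\pi\in\{\pm1\}^d$, put
$$H_\pi(x)=-\frac{\tau^2}2\sum_{i=1}^d\pi_i\sin(x_i/\tau),\qquad F_\pi=\tfrac12\|x\|^2+H_\pi.$$
Then $|H_\pi|\le\eta:=25\epsilon$, $\|\nabla H_\pi\|\le1$, and $\frac12I\preceq\nabla^2F_\pi\preceq\frac32I$. Since $x-\nabla F_\pi(x)=-\nabla H_\pi(x)\in X$, we have $\mathcal G=\nabla F_\pi$.

Call coordinate $i$ of $x$ *wrong* if $\pi_ix_i\le0$. The function $t-\frac\tau2\cos(t/\tau)$ is increasing, so a wrong coordinate has $|\partial_iF_\pi(x)|\ge\tau/2$. An $\epsilon$-stationary point therefore has at most $4\epsilon/\tau^2=0.08d$ wrong coordinates.

Suppose an algorithm finds such a point with $Q\le d^2/\epsilon^2$ calls. Then $\ell=\mathcal O(\log(d/\epsilon))$, and $\epsilon\le cd^{-5}$ implies the hypothesis of Theorem 2. Run the algorithm against the simulator. Stop with an arbitrary output if it needs more than $Q'=\lceil100CQ\ell^{11}\rceil$ samples. For every $\pi$, the output is $\epsilon$-stationary with probability at least $2/3-0.02>0.64$. Its expected fraction of wrong coordinates is then below $0.42$.

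Flipping one sign changes $H_\pi$ by at most $\tau^2$ at every point. By the chain rule, the two laws of the sampling history have relative entropy at most $Q'\tau^4/2$. By Pinsker's inequality, their total variation distance is at most $\tau^2\sqrt{Q'}/2$. For uniform $\pi$, each coordinate is therefore wrong with probability at least
$$\tfrac12\big(1-\tau^2\sqrt{Q'}/2\big).$$
Comparing the two bounds gives $Q'\ge0.1/\tau^4=\Omega(d^2/\epsilon^2)$. This proves (c). ∎

### E. Proof of Theorem 4

Let $u$ be a uniform unit vector in $\mathbb R^d$, and put $\theta_k=2^{2-k}$. Let $K$ be the largest integer with $\theta_{K-1}\ge20\sqrt{(\log d)/d}$. Define
$$D_k(x)=-c_1\big(\mathrm{clip}_{\theta_{k-1}}-\mathrm{clip}_{\theta_k}\big)(\langle u,x\rangle)\quad(k<K),\qquad D_K(x)=-c_1\,\mathrm{clip}_{\theta_{K-1}}(\langle u,x\rangle).$$
These functions are $c_1$-Lipschitz and sum to $-c_1\langle u,x\rangle$ on $X^+$. For a small absolute constant $c_1$, they are admissible with $a_k=c_1\theta_{k-1}$.

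Apply Lemma 2. We have $T_K=\Theta(d/\log^9d)$, and each call takes $\mathcal O(\log d)$ probes. If $Q\le cd/\log^{10}d$, there are fewer than $\min\{T_K,d\}$ probes. So $D_K$ is never requested.

Run the simulator and answer all its requests with the zero function. This run is independent of $u$. By the spherical tail bound, with probability $1-o(1)$, every probe and the output $\hat x$ satisfy $|\langle u,x\rangle|\le\theta_{K-1}/2$.

For $k<K$, the function $D_k$ vanishes where $|\langle u,x\rangle|\le\theta_k$. The requested balls have radius $k^6a_k^2\le a_k/8\le\theta_k/4$. So on this event, all the zero answers are correct.

With probability at least $199/200-o(1)$, the true run therefore has the same output, and
$$\|\mathcal G(\hat x)\|=\|\hat x-c_1u\|\ge c_1-\theta_{K-1}/2>c_1/2$$
for large $d$. Take $\epsilon_0=c_1^2/4$. ∎
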